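\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\kk}{\mathbf{k}}

\title{Thinking Out of Step:\\ Online Control Across Non-Nested Timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layered control system may contain several slow controllers, each holding its action for its own period. If the periods are nested, the decomposition of Goel, Chen and Wierman applies, and its guarantee does not depend on how cheap slow control is. This paper determines what is lost when they are not nested. We consider linear systems with norm costs, $m\ge2$ slow controllers that share exact forecasts one longest period ahead, and a fully actuated fast controller that is at most $\kappa$ times as expensive as they are. When state costs dominate fast control costs, the best competitive ratio, in the worst case over periods and systems, is $\Theta(\kappa^{1-1/m})$, with absolute constants. The upper bound extends to every state norm, with an extra factor that is already present in the two-timescale guarantee. It is attained by a policy that replays corrections computed in hindsight, at delays chosen by simultaneous Diophantine approximation. For dominant state costs we also find the order of the ratio in every state dimension $n$ and for every longer forecast window in two cases: typical periods of comparable size exceeding $\kappa$, and arbitrary periods with unbounded $\kappa$. In both cases only groups of at most $n+1$ clocks matter.
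\end{abstract}

\section{Introduction}

Power grids, robots and sensorimotor systems divide their work among controllers that act at different rates \cite{dallanese,matni}. Slow controllers commit to an action for a long interval and are often cheap to use. A fast controller then removes whatever error they leave.

Goel, Chen and Wierman \cite{gcw} justified this architecture for one slow controller. In their policy, Multi-timescale Reflexive Predictive Control (MRPC), the slow controller optimizes over its next holding interval and the fast controller cancels the residual. With exact forecasts, MRPC is within a constant factor of the offline optimum, and it is optimal when state costs dominate. The factor does not involve the price of slow control, so the guarantee survives however much there is to gain from the slow controller.

The authors of \cite{gcw} remark that further timescales can be added to their model. If all periods divide the longest one, which we call the \emph{nested} case, their analysis carries over, because all commitments expire together. Independently designed devices need not have nested periods. We therefore ask: \emph{what does it cost when the slow controllers' clocks are out of step?}

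Two units on one power bus show the difficulty. Suppose one injects exactly what the other absorbs. This wastes money at every step, yet neither unit can stop alone without creating an imbalance. They can wait until their clocks tick together, or they can stop at different times and pay the fast controller to cover the gap. The effects of a decision can thus last far longer than either period, for a time that depends on the arithmetic of the periods.

\subsection{Contributions of this paper}

We keep the norm costs and the invertible fast control matrix of \cite{gcw}. There are $m\ge2$ slow controllers with longest period $k$. They are coordinated by one planner, which sees $H\ge k$ steps of the disturbance in advance. Fast control costs at most $\kappa$ times as much as slow control. The results below are for dominant state costs, as defined in Section~\ref{s.model}. For other state norms, each upper bound is multiplied by a factor no larger than the one in the MRPC guarantee.

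First, we show that non-nested clocks rule out a price-independent guarantee that is uniform in the periods. For $H=k$ and state dimension $n\ge m-1$, there are periods for which every online algorithm has worst-case competitive ratio $\Omega(\kappa^{1-1/m})$ (Theorem~\ref{t.lower}). Two slow controllers in a scalar system already force $\Omega(\sqrt\kappa)$.

Second, we give a policy, Replay Predictive Control (RPC), with ratio $O(\kappa^{1-1/m})$ for $H=k$, for all periods and in all dimensions (Theorem~\ref{t.upper}). The constants in both bounds are absolute. RPC keeps the purely reflexive fast controller of MRPC.

Third, we study the dimension and the window. Let $r=\min(m,n+1)$. For most periods of comparable size exceeding $\kappa$, the optimal ratio has order $1+\kappa^{1-1/r}k/H$, with constants depending on $m$ and on the fraction of periods excluded (Theorem~\ref{t.typical}). For arbitrary periods, its supremum over $\kappa$ has order $1+L/H$, where $L$ is the largest least common multiple of $r$ of the periods (Theorem~\ref{t.lcm}).

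\subsection{Related literature}

The closest work is \cite{gcw}. We take from it the model, the reflexive fast controller, the reduction in Lemma~\ref{l.reduce} and the treatment of forecast errors. For general periods that reduction gives two immediate bounds when state costs dominate. The ratio is at most $\kappa$ if the slow controllers are switched off, and it is $1$ if the window covers the least common multiple of all periods. We know of no earlier competitive analysis that improves on these for non-nested periods.

Competitive guarantees are known for smoothed online optimization with general convex costs \cite{sellke}, with polyhedral costs \cite{zhang}, and with predictions \cite{afhc,sfhc}. In those problems every coordinate may move at every step. Our Lemma~\ref{l.draft} adapts an idea from the fixed-horizon algorithms of \cite{afhc,sfhc}, namely charging a change of plan to an average over a window.

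Multirate sampled-data systems are classically treated by lifting to a common period \cite{chenqiu}. Ito \cite{ito} studies how phase offsets between controllers affect induced norms and stability. Multiplexed predictive control \cite{ling} staggers the input updates and establishes stability. These works do not measure performance by the competitive ratio. Our arithmetic tools are the theorems of Dirichlet and Minkowski and the standard transference argument, for which see \cite{cassels}.

\section{Model}\label{s.model}

Fix positive integer periods $\kk=(k_1,\dots,k_m)$, with $m\ge2$ and $k=\max_i k_i\ge2$. The multiples of $k_i$ are the \emph{ticks} of clock $i$. The offline problem is
\begin{align}
\min_{x,f,s}\quad&\sum_{t=0}^{T-1}\Big(\|x_t\|_x+\|f_t\|_f+\sum_{i=1}^m\|s^i_t\|_i\Big)\label{e.problem}\\
\text{s.t.}\quad&x_t=Ax_{t-1}+B^ff_t+\sum_{i=1}^mB^is^i_t+w_t,\qquad x_{-1}=0,\nonumber\\
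&s^i_t=s^i_{t-1}\quad\text{unless } t\in k_i\Z.\nonumber
\end{align}
Here $x_t,f_t,w_t\in\R^n$, each $s^i_t$ lies in a finite-dimensional space, all costs are arbitrary norms, and $B^f$ is invertible. Write $s=(s^1,\dots,s^m)$ and $Bs=\sum_iB^is^i$. The optimal value is $OPT$.

Let $\|v\|_0=\|(B^f)^{-1}v\|_f$ be the cost of producing $v$ with the fast controller. The system has \emph{price ratio at most} $\kappa\ge1$ if
\[
\|B^is^i\|_0\le\kappa\|s^i\|_i\qquad\text{for all $i$ and $s^i$.}
\]
The dynamics enter through
\[
\gamma=\max\Big\{1,\ \sup_{x\ne0}\frac{\|x\|_0+\|Ax\|_0}{\|x\|_x}\Big\},
\]
which is at most the factor in \cite[Theorem 2]{gcw}. We say that \emph{state costs dominate} if $\gamma=1$.

An algorithm with \emph{window} $H$ knows the system and $T$, and chooses all actions at time $t$ after seeing the disturbances up to $w_{t+H-1}$. So $H=k$ gives a rolling, shared version of the one-period forecast in \cite{gcw}. The algorithm is \emph{$\rho$-competitive} if its expected cost is at most $\rho\,OPT$ for every $w$. Let
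\[
CR(n,\kk,\kappa,H)
\]
be the supremum of the best competitive ratio over all horizons and all systems with state dimension $n$, periods $\kk$, price ratio at most $\kappa$ and $\gamma=1$. Our lower bounds allow randomization and any fast controller. Our algorithms are deterministic and use the reflex
\begin{equation}\label{e.reflex}
f_t=-(B^f)^{-1}(Bs_t+w_t).
\end{equation}

A \emph{signal} is a sequence $(s_t)_{t<T}$ of joint slow actions that vanishes for $t<0$. It is \emph{admissible} if each component changes only at ticks of its own clock. Admissible signals form a linear space. Put
\[
c_t(s_t)=\sum_i\|s^i_t\|_i+\|Bs_t+w_t\|_0,\qquad
C(s)=\sum_{t=0}^{T-1}c_t(s_t),\qquad
V=\min_{s\text{ admissible}}C(s).
\]
The following is essentially \cite[Lemma 2]{gcw}.

\begin{lemma}\label{l.reduce}
An admissible signal $s$ combined with \eqref{e.reflex} costs $C(s)$. Combined with any other fast control, it costs at least $C(s)/\gamma$. Hence $OPT\le V\le\gamma\,OPT$.
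\end{lemma}

\begin{proof}
The reflex keeps $x_t=0$, which gives the first claim. In general $Bs_t+w_t=x_t-Ax_{t-1}-B^ff_t$, so
\[
\sum_t\|Bs_t+w_t\|_0\le\sum_t\big(\|x_t\|_0+\|Ax_t\|_0+\|f_t\|_f\big)\le\gamma\sum_t\big(\|x_t\|_x+\|f_t\|_f\big).\qedhere
\]
\end{proof}

We measure differences of joint actions in the \emph{holding norm} $\|g\|_h=\sum_i\|g^i\|_i+\|Bg\|_0$. For all joint actions $a,b,g$,
\begin{equation}\label{e.basic}
c_t(a+g)\le c_t(a)+\|g\|_h,\qquad
\|a-b\|_h\le c_t(a)+c_t(b),\qquad
\|g\|_h\le2\kappa\sum_i\|g^i\|_i.
\end{equation}
The mass and total variation of a signal $u$ are
\[
M(u)=\sum_{t<T}\|u_t\|_h,\qquad \TV(u)=\sum_{t<T}\|u_t-u_{t-1}\|_h.
\]

\section{Hardness of Control with Non-Nested Clocks}\label{s.hard}

We begin with the limits on what any algorithm can achieve. No effort is made to optimize numerical constants.

\begin{thm}\label{t.lower}
Let $n\ge m-1$ and let $K\ge\kappa$ be an integer. For at least $99\%$ of the period vectors $\kk\in\{K+1,\dots,2K\}^m$,
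\[
CR(n,\kk,\kappa,k)\ge\frac{\kappa^{1-1/m}}{5376}.
\]
\end{thm}

The proof turns the example from the introduction into an arithmetic bound. For a set $S$ of at least two clocks, with largest period $k_S$, define
\[
\lambda_S(H)=\min_{p\in k_S\Z,\ p\ge H}\Big[\,p+\frac{\kappa}{|S|-1}\sum_{i\in S}\dist(p,k_i\Z)\Big].
\]
The first term is the cost of waiting until $p$. The second is the cost of covering the gaps between the ticks near $p$.

\begin{prop}\label{p.lower}
If $2\le|S|\le n+1$ and $H\ge k$, then $CR(n,\kk,\kappa,H)\ge\lambda_S(H)/(12H)$.
\end{prop}

\begin{proof}
Relabel so that $S=\{1,\dots,r\}$ and $k_S=k_r$. Put $\nu=r-1$ and $\lambda=\lambda_S(H)$. Take $A=0$ and $B^f=I$, and let both $\|\cdot\|_x$ and $\|\cdot\|_f$ be $\kappa$ times the $\ell_1$ norm. All slow actions are scalars. For $i<r$, let $B^i$ be the $i$th coordinate vector and $\|s^i\|_i=|s^i|$. Let $B^r=-\sum_{i<r}B^i$ and $\|s^r\|_r=\nu|s^r|$. The remaining controllers have $B^i=0$ and any norm. Then $\gamma=1$ and the price ratio is at most $\kappa$. Let $T\ge\max(\lambda,3H)$ be a multiple of $k_r$.

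For $i\in S$, let $T_i<3H$ be the first tick of clock $i$ at or after $2H$. Let $\bar s^i_t=1$ for $i\in S$ and $0\le t<T_i$, and let $\bar s^i_t=0$ otherwise. Choose $w=-B\bar s$. Then
\[
OPT\le C(\bar s)\le6\nu H,\qquad w_t=0\ \text{ for } t<2H.
\]
A $\rho$-competitive algorithm pays nothing on the zero disturbance. On $w$, its slow signal $s$ therefore vanishes almost surely for $t<H$. The signal $a=\bar s-s$ is admissible and has $a^r_t=1$ for $0\le t<H$. By Lemma~\ref{l.reduce} and \eqref{e.basic},
\[
\mathbb E\,M(a)\le\mathbb E\,C(s)+C(\bar s)\le(\rho+1)C(\bar s)\le12\rho\nu H.
\]
It remains to prove $M(a)\ge\nu\lambda$. We use
\[
\|a_t\|_h\ge\nu|a^r_t|+\kappa\sum_{i<r}|a^i_t-a^r_t|.
\]

For each tick $p\in[H,T)$ of clock $r$, let $\Delta_p=|a^r_p-a^r_{p-1}|$. Define $\mu_p\in[0,\Delta_p]$ by requiring $\sum_{p\le t}\mu_p=\min(1,\sum_{p\le t}\Delta_p)$ for all $t<T$, and put $\mu_T=1-\sum_{p<T}\mu_p$. Then $|a^r_t|\ge\sum_{t<p\le T}\mu_p$ for $0\le t<T$, so
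\[
\sum_{t=0}^{T-1}|a^r_t|\ge\sum_{p\le T}p\,\mu_p.
\]

Next fix $i<r$ and a tick $p\in[H,T)$ of clock $r$. Let $d=\dist(p,k_i\Z)\le k_r/2$. The component $a^i$ is constant on $[p-d,p+d)$, while $a^r$ is constant on each half of that interval. Hence
\[
\sum_{p-d\le t<p+d}|a^i_t-a^r_t|\ge d\Delta_p\ge d\mu_p.
\]
For fixed $i$, these intervals are disjoint and lie in $[0,T)$. Adding the estimates gives
\[
M(a)\ge\nu T\mu_T+\sum_{p<T}\mu_p\Big(\nu p+\kappa\sum_{i<r}\dist(p,k_i\Z)\Big)\ge\nu\lambda.\qedhere
\]
\end{proof}

For an explicit example, take $n=1$, periods $k-1$ and $k$, and $H=\alpha k$ for a positive integer $\alpha$. Since $\dist(qk,(k-1)\Z)=q$ for $0\le q\le(k-1)/2$, we have $\lambda_S(H)\ge\min\{\kappa\alpha,\,k(k-1)/2\}$. The choice $k=\lceil\sqrt{\kappa\alpha}\,\rceil+1$ then gives
\begin{equation}\label{e.example}
CR\big(1,(k-1,k),\kappa,\alpha k\big)\ge\tfrac1{36}\sqrt{\kappa/\alpha}.
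\end{equation}
For more clocks, we show that random periods have no early near-coincidence.

\begin{lemma}\label{l.random}
Let $2\le r\le m$, $N=\kappa^{1-1/r}$ and $0<\delta\le1/224$. Draw the periods independently and uniformly from $\{K+1,\dots,2K\}$, where $K\ge\kappa$ is an integer. With probability at least $1-\binom mr\delta$, every set $S$ of $r$ clocks satisfies $\lambda_S(1)>\delta NK$.
\end{lemma}

\begin{proof}
Put $\nu=r-1$ and $\beta_0=\delta N/\kappa$. If $S$ violates the inequality, there are $j\in S$ and a positive multiple $p\le\delta NK$ of $k_j$ such that the distances $d_i=\dist(p,k_i\Z)$ satisfy
\begin{equation}\label{e.resonance}
\sum_{i\in S\setminus\{j\}}d_i\le\nu\beta_0K.
\end{equation}
Fix $S$ and $j$, condition on $k_j$, and fix such a multiple $p$. The $d_i$ with $i\ne j$ are independent.

We claim that $\Pr(d_i\le\beta K)\le14\beta$ for every $\beta\ge\beta_0$. We may assume $\beta\le1/2$. Suppose $|p-qk_i|\le\beta K$ for an integer $q$. As $p>K$, this forces $p/(4K)\le q\le3p/(2K)$. Each such $q$ confines $k_i$ to an interval of length $2\beta K/q\le8\beta K^2/p$. The number of possible values of $k_i$ is therefore at most
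\[
\frac{3p}{2K}\Big(\frac{8\beta K^2}{p}+1\Big)=12\beta K+\frac{3p}{2K}\le14\beta K,
\]
because $p/K\le\beta_0\kappa\le\beta K$. This proves the claim.

Under \eqref{e.resonance} there are $\nu$ positive integers $a_i$ with $d_i\le a_i\beta_0K$ and $\sum a_i\le2\nu$. There are $\binom{2\nu}{\nu}\le4^\nu$ such tuples, and each has product at most $2^\nu$. So \eqref{e.resonance} has probability at most $(112\beta_0)^\nu$. There are at most $\delta N$ choices of $p$ and $r\le2^\nu$ choices of $j$. Since $N^r=\kappa^\nu$, the set $S$ fails with probability at most
\[
\delta N(224\beta_0)^\nu=\delta(224\delta)^\nu\le\delta.
\]
A union bound over $S$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.lower}]
Apply Lemma~\ref{l.random} with $r=m$ and $\delta=1/224$. Then apply Proposition~\ref{p.lower}, using $\lambda_S(k)\ge\lambda_S(1)$ and $k\le2K$.
\end{proof}

\section{A Decomposition for Non-Nested Timescales}\label{s.upper}

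The lower bound suggests waiting until the clocks nearly tick together and correcting past errors then. Section~\ref{s.dimension} shows that this works for typical periods. For general periods the wait can be too long, since clocks with nearly equal periods stay out of phase for a long time once they drift apart.

The offline optimum, however, is bound by the same clocks. It is enough to reproduce later the opportunities that it had. For this we need only that the \emph{pattern} of ticks nearly recurs, and Dirichlet's theorem guarantees such a recurrence for all periods.

\subsection{An overview of RPC}

RPC combines three operations.

\emph{Drafting.} Given an integer $\ell\ge1$, let $I_j=[j\ell,(j+1)\ell)\cap[0,T)$. Let $J$ be the last index with $|I_J|=\ell$, or $J=0$ if $T<\ell$. For $0\le j\le J$, let $P^j$ be an admissible signal minimizing $\sum_{t\in I_j\cup I_{j+1}}c_t(P_t)$. For $1\le j\le J$, choose $t_j\in I_j$ to minimize $\|P^{j-1}_t-P^j_t\|_h$, and put $g_j=P^{j-1}_{t_j}-P^j_{t_j}$. Ties are broken by a fixed rule. With $t_0=0$ and $t_{J+1}=T$, the \emph{draft at scale $\ell$} is $y=v+e$, where
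\[
v_t=P^j_t,\qquad e_t=g_1+\dots+g_j\qquad(t_j\le t<t_{j+1}).
\]
The signal $v$ is cheap but may change between ticks. The \emph{debt} $e$ cancels those changes. It varies slowly, but it accumulates.

\emph{Settling.} To settle a jump $g$ of the debt at ticks $p_i\in k_i\Z$, we subtract the admissible signal whose $i$th component is $g^i$ from time $p_i$ on and zero before. No tick is needed when $g^i=0$.

\emph{Replaying.} For a positive multiple $p$ of $k$, let $p_i$ be a multiple of $k_i$ nearest to $p$, and define
\[
(R_pz)^i_t=z^i_{t-p_i}.
\]
Each component is delayed by a whole number of its own periods, so $R_p$ preserves admissibility.

Put $N=\kappa^{1-1/m}$. Call a positive multiple $p$ of $k$ a \emph{near-period} if $|p_i-p|\le(N/\kappa)k_i$ for all $i$. Let $p$ be the largest near-period not exceeding $Nk$, and let $p'$ be the next near-period. Lemma~\ref{l.periods} shows that both exist. Let $y^{(j)}=v^{(j)}+e^{(j)}$, for $j=0,1,2$, be the drafts at scales
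\[
\ell_0=\lfloor k/2\rfloor,\qquad\ell_1=\lceil p/2\rceil,\qquad\ell_2=\lceil p'/2\rceil.
\]
Settle each jump of $e^{(2)}$, occurring at time $t$, at the first tick of each clock at or after $t+p'$. Let $b$ be the sum of these settling signals. RPC plays
\begin{equation}\label{e.rpc}
s=y^{(0)}-R_p\big(y^{(0)}-y^{(1)}\big)-R_{p'}\big(y^{(1)}-y^{(2)}\big)-b,
\end{equation}
together with the reflex \eqref{e.reflex}. Only the first draft can be computed in time to be played. The other two become known in hindsight, and each replay exchanges the current debt for that of a longer draft.

\subsection{Performance of RPC}

\begin{thm}\label{t.upper}
For every system \eqref{e.problem} with price ratio at most $\kappa$, RPC can be run with window $k$, and
\[
C(s)\le116\,\kappa^{1-1/m}\,V\le116\,\gamma\,\kappa^{1-1/m}\,OPT.
\]
Together with Theorem~\ref{t.lower}, this gives, for every $n\ge m-1$,
\[
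\frac{\kappa^{1-1/m}}{5376}\le\sup_{\kk}CR(n,\kk,\kappa,k)\le116\,\kappa^{1-1/m}.
\]
\end{thm}

The upper bound involves neither the dimensions nor the periods. The lower bound allows the fast controller to use forecasts, so restricting it to a reflex changes this worst-case ratio by at most a constant factor. Setting $m=1$ in the exponent gives zero, in agreement with \cite{gcw}.

Forecast errors can be handled as in \cite{gcw}. Suppose the planner is shown a fixed sequence $\hat w$ in place of $w$, while the reflex uses $w$. Let $E=\sum_t\|w_t-\hat w_t\|_0$. Replacing $w$ by $\hat w$ changes each $C(s)$, and hence $V$, by at most $E$. Any guarantee $C(s)\le\rho V$ therefore becomes a cost bound of $\rho\gamma\,OPT+(\rho+1)E$.

\subsection{Proof of Theorem~\ref{t.upper}}

We bound the cost of each operation in turn.

\begin{lemma}\label{l.draft}
The draft $y=v+e$ at scale $\ell$ is admissible. The values $v_t,e_t$ depend only on disturbances up to time $t+2\ell-1$, and
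\[
C(v)\le2V,\qquad\TV(e)\le2V/\ell.
\]
\end{lemma}

\begin{proof}
For $t_j<t<t_{j+1}$ we have $y_t-y_{t-1}=P^j_t-P^j_{t-1}$. By the choice of $g_{j+1}$, this also holds at $t=t_{j+1}$ when $j<J$. So $y$ is admissible. At a time $t\in I_j$, only plans of index at most $j$ are needed. They use disturbances up to time $(j+2)\ell-1\le t+2\ell-1$.

Let $V_j$ be the cost of $P^j$ on $I_j\cup I_{j+1}$. A global minimizer of $C$ is a candidate for every $P^j$, and each time belongs to at most two of these sets. Thus $\sum_jV_j\le2V$. Since $[t_j,t_{j+1})\subseteq I_j\cup I_{j+1}$, we get $C(v)\le2V$. Finally, the choice of $t_j$ and \eqref{e.basic} give
\[
\ell\sum_{j=1}^J\|g_j\|_h\le\sum_{j=1}^J\sum_{t\in I_j}\big(c_t(P^{j-1}_t)+c_t(P^j_t)\big)\le\sum_{j=0}^JV_j\le2V.\qedhere
\]
\end{proof}

\begin{lemma}\label{l.settle}
Suppose a signal equals $g$ from time $t\ge0$ on and is zero before. After settling at ticks $p_i\ge t$, its mass is at most
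\[
\Big[\big(\min_ip_i-t\big)+2\kappa\big(\max_ip_i-\min_ip_i\big)\Big]\|g\|_h.
\]
\end{lemma}

\begin{proof}
The remaining signal equals $g$ on $[t,\min p_i)$ and vanishes from $\max p_i$ on. In between, it is $g$ with some components set to zero, and so has norm at most $2\kappa\|g\|_h$ by \eqref{e.basic}.
\end{proof}

The next lemma is the main step. The long delay $p$ multiplies only the variation of the debt, and the price ratio appears only in a product with the small timing error.

\begin{lemma}\label{l.replay}
Let $p$ be a positive multiple of $k$ whose nearest multiples $p_i\in k_i\Z$ satisfy $|p_i-p|\le\eta k_i$ for all $i$. If $u$ and $e$ are signals and $z=u+e$ is admissible, then
\[
M(R_pz-e)\le(1+4\kappa\eta)\,M(u)+(p+2\kappa\eta k)\TV(e).
\]
\end{lemma}

\begin{proof}
Let $D$ delay all components by exactly $p$. Then
\[
R_pz-e=(R_pz-Dz)+Du+(De-e).
\]
The last two terms have mass at most $M(u)$ and $p\TV(e)$, respectively.

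A jump of $z^i$ at a tick $\tau$ contributes to $z^i_{t-p_i}-z^i_{t-p}$ for $|p_i-p|\le\eta k_i$ values of $t$. All of these are at least $\tau+k_i$, because $p,p_i\ge k_i$. So only ticks with $\tau+k_i<T$ matter. For such a tick, admissibility shows that the jump equals $z^i_t-z^i_{t-k_i}$ for each of the $k_i$ times $t\in[\tau,\tau+k_i)$. Consequently
\begin{align*}
\sum_{t<T}\|z^i_{t-p_i}-z^i_{t-p}\|_i
&\le\eta\sum_{t<T}\|z^i_t-z^i_{t-k_i}\|_i\\
&\le\eta\Big(2\sum_{t<T}\|u^i_t\|_i+k_i\sum_{t<T}\|e^i_t-e^i_{t-1}\|_i\Big).
\end{align*}
Summing over $i$ and using \eqref{e.basic} gives $M(R_pz-Dz)\le2\kappa\eta\big(2M(u)+k\TV(e)\big)$.
\end{proof}

\begin{lemma}\label{l.periods}
The near-periods used by RPC exist, and $k\le p\le Nk<p'\le2Np$.
\end{lemma}

\begin{proof}
Dirichlet's theorem \cite{cassels} states that for reals $\theta_1,\dots,\theta_d$ and a real $N\ge1$, some integer $1\le q\le N$ satisfies $\dist(q\theta_i,\Z)\le N^{-1/d}$ for all $i$. Assume $k_m=k$, and let $a$ be a positive multiple of $k$. Apply the theorem with $d=m-1$ and $\theta_i=a/k_i$. Since $N^{-1/(m-1)}=N/\kappa$, the number $qa$ is a near-period in $[a,Na]$.

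Taking $a=k$ shows that $p$ exists. Taking $a=p+k$ shows that $p'$ exists and that $p'\le N(p+k)\le2Np$. The maximality of $p$ gives $p'>Nk$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.upper}]
Every term in \eqref{e.rpc} is admissible. We check that each is known in time. For $y^{(0)}$ this follows from $2\ell_0\le k$. At time $t$, the first replay uses drafts of scale at most $\ell_1$ at times at most $t-p+k/2$. By Lemma~\ref{l.draft}, it needs disturbances up to time
\[
t-p+k/2+2\ell_1-1\le t+k/2\le t+k-1.
\]
The same holds for the second replay, with $p'$ and $\ell_2$. A jump of $e^{(2)}$ at time $t$ depends on disturbances up to $t+2\ell_2-1\le t+p'$, so it is known when its settlement begins.

For the cost, write
\begin{align*}
s-v^{(0)}={}&\big[e^{(0)}-e^{(1)}-R_p(y^{(0)}-y^{(1)})\big]\\
&+\big[e^{(1)}-e^{(2)}-R_{p'}(y^{(1)}-y^{(2)})\big]+\big[e^{(2)}-b\big].
\end{align*}
Lemma~\ref{l.draft} and \eqref{e.basic} give $M(v^{(j-1)}-v^{(j)})\le4V$ for $j=1,2$. Since $\ell_0\ge k/3$, the same lemma gives
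\[
\TV(e^{(0)})\le6V/k,\qquad\TV(e^{(1)})\le4V/p,\qquad\TV(e^{(2)})\le4V/p'.
\]
Apply Lemma~\ref{l.replay} with $\kappa\eta=N$, and then Lemma~\ref{l.periods}. The first two brackets have masses at most
\begin{align*}
4(1+4N)V+(p+2Nk)\,\frac{10V}{k}&\le(4+46N)V,\\
4(1+4N)V+(p'+2Nk)\,\frac{8V}{p}&\le(4+48N)V.
\end{align*}
A jump of $e^{(2)}$ at time $t$ is settled at ticks in $[t+p',t+p'+k)$. By Lemma~\ref{l.settle}, the third bracket has mass at most
\[
(p'+2\kappa k)\,\frac{4V}{p'}\le\Big(4+\frac{8\kappa}{N}\Big)V\le(4+8N)V.
\]
The last step uses $N^2\ge\kappa$, which holds because $m\ge2$. This is why two replays suffice. By \eqref{e.basic},
\[
C(s)\le C(v^{(0)})+M(s-v^{(0)})\le(14+102N)V\le116NV,
\]
and Lemma~\ref{l.reduce} completes the proof.
\end{proof}

\section{The Roles of Dimension and Lookahead}\label{s.dimension}

The hard instance for $m$ clocks uses $m-1$ state dimensions. We now allow any dimension and any window $H\ge k$. Throughout this section,
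\[
r=\min(m,n+1).
\]

\begin{thm}\label{t.typical}
For every $m\ge2$ and $\varepsilon\in(0,1)$ there is a constant $\Gamma$ with the following property. Let $n\ge1$ and $\kappa\ge1$, and let $K\ge\kappa$ be an integer. At least a $1-\varepsilon$ fraction of the vectors $\kk\in\{K+1,\dots,2K\}^m$ satisfy, for all $H\ge k$,
\[
\frac1\Gamma\Big(1+\frac{\kappa^{1-1/r}k}{H}\Big)\le CR(n,\kk,\kappa,H)\le\Gamma\Big(1+\frac{\kappa^{1-1/r}k}{H}\Big).
\]
\end{thm}

\begin{thm}\label{t.lcm}
Let the periods be arbitrary, let $H\ge k$, and let $L$ be the largest least common multiple of $r$ of the periods. For every $\kappa$,
\[
CR(n,\kk,\kappa,H)\le2+6L/H.
\]
If $\kappa\ge(r-1)L$, then also $CR(n,\kk,\kappa,H)\ge\max\{1,\,L/(12H)\}$.
\end{thm}

Thus a constant ratio at all prices requires a window of order $L$, and such a window suffices. This can be far shorter than the common period used in lifting. In a scalar system $L\le k^2$, however many controllers there are.

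Both upper bounds come from settling the debt in small groups. Let $W$ be the least number such that, for every set $S$ of $r$ clocks and every integer $t\ge0$, there are ticks $p_i\ge t$, $i\in S$, with
\begin{equation}\label{e.wait}
\big(\min_ip_i-t\big)+2\kappa\big(\max_ip_i-\min_ip_i\big)\le W.
\end{equation}

\begin{prop}\label{p.wait}
For $H\ge k$, a deterministic algorithm with window $H$ produces an admissible signal with $C(s)\le(2+6W/H)V$.
\end{prop}

\begin{proof}
We first split a joint action $g$ by the usual Carath\'eodory argument. Consider the pointed cone
\[
\Big\{(\mu_0,\dots,\mu_m)\in\R_{\ge0}^{m+1}:\ \sum_{i=1}^m\mu_iB^ig^i=\mu_0Bg\Big\}.
\]
It is cut out of the orthant by $n$ equations, so a vector on an extreme ray has at most $n+1$ nonzero entries. The all-ones vector belongs to the cone, and is therefore a finite sum of such vectors $\mu^{(j)}$. Put $g^{(j)}=(\mu^{(j)}_ig^i)_{i=1}^m$. Each $g^{(j)}$ involves at most $r$ clocks, and $Bg^{(j)}=\mu^{(j)}_0Bg$. Hence
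\[
\sum_jg^{(j)}=g,\qquad\sum_j\|g^{(j)}\|_h=\|g\|_h.
\]

Take the draft $y=v+e$ at scale $\lfloor H/2\rfloor\ge H/3$, which can be computed with window $H$. Split each jump of $e$ in this way when it occurs, and settle each piece at ticks satisfying \eqref{e.wait}. Let $s$ be the resulting signal. Lemmas~\ref{l.draft} and~\ref{l.settle} give
\[
C(s)\le C(v)+W\TV(e)\le(2+6W/H)V.\qedhere
\]
\end{proof}

Using the next tick of each clock shows that $W\le2\kappa k$. So a window of order $\kappa$ longest periods always gives $CR=O(1)$. By \eqref{e.example}, no smaller order does so for all periods, even for two clocks in a scalar system.

\begin{proof}[Proof of Theorem~\ref{t.typical}]
Put $\nu=r-1$, $N=\kappa^{1-1/r}$ and $\delta=\min\{1/224,\,\varepsilon2^{-m}\}$. By Lemma~\ref{l.random}, at least a $1-\varepsilon$ fraction of the period vectors have $\lambda_S(1)>\delta NK$ whenever $|S|=r$. Fix such a vector. The lower bound follows from Proposition~\ref{p.lower}, $k\le2K$ and $CR\ge1$. For the upper bound, it suffices by Proposition~\ref{p.wait} to show $W=O_{m,\varepsilon}(NK)$.

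Relabel a given set as $S=\{1,\dots,r\}$, with $k_r$ its largest period. Consider the lattice $\Lambda=k_1\Z\times\dots\times k_r\Z$ and the norm
\[
F(z)=|z_r|+\frac\kappa\nu\sum_{i<r}|z_i-z_r|\qquad(z\in\R^r),
\]
whose unit ball $U$ has volume $2^r(\nu/\kappa)^\nu/r!$. A lattice vector with $z_r\ne0$ has $F(z)\ge\lambda_S(1)>\delta NK$. A nonzero lattice vector with $z_r=0$ has $F(z)\ge\kappa K/\nu\ge\delta NK$.

Minkowski's second theorem \cite{cassels} provides $r$ linearly independent lattice vectors whose $F$-norms have product at most
\[
\frac{2^r\det\Lambda}{\operatorname{vol}U}\le r!\,\kappa^\nu(2K)^r=r!\,(2NK)^r.
\]
Each of these norms is therefore at most $r!\,2^r\delta^{-\nu}NK$. By rounding coordinates with respect to these vectors, every point of $\R^r$ lies within $F$-distance
\[
\sigma=r\cdot r!\,2^r\delta^{-\nu}NK
\]
of $\Lambda$. Apply this to the point whose coordinates all equal $t+r\sigma$. We obtain ticks $p_1,\dots,p_r$ with
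\[
|p_r-t-r\sigma|\le\sigma,\qquad\sum_{i<r}|p_i-p_r|\le\nu\sigma/\kappa.
\]
All $p_i$ are at least $t$. Also $\min p_i-t\le(r+1)\sigma$ and $\max p_i-\min p_i\le\nu\sigma/\kappa$. Hence $W\le3r\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.lcm}]
Any $r$ clocks have a common tick in every interval $[t,t+L)$. So $W\le L$, and Proposition~\ref{p.wait} gives the upper bound.

For the lower bound, choose a set $S$ of $r$ clocks whose periods have least common multiple $L$. A positive integer $p<L$ is at distance at least $1$ from $k_i\Z$ for some $i\in S$. Thus $\lambda_S(H)\ge\min\{L,\,\kappa/(r-1)\}=L$, and Proposition~\ref{p.lower} applies.
\end{proof}

\section{Concluding Remarks}

With norm costs, dominant state costs and an exact forecast of one longest period, nested timescales can be controlled optimally online. Without nesting, $m$ slow clocks cost a factor of order $\kappa^{1-1/m}$ in the worst case. The division into a predictive slow layer and a reflexive fast layer still attains this order, provided the slow layer also uses hindsight.

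Three questions remain open. First, for $n<m-1$ we have established the exponent $1-1/(n+1)$ only for typical periods, and we do not know whether exceptional periods can be worse. Second, our algorithms use a shared rolling forecast. The lower bounds also apply when each controller sees only its own holding interval, but we have no matching upper bound in that setting. Third, we have not shown that the factors $\gamma$ and $\kappa^{1-1/m}$ must multiply when state costs do not dominate.

\end{document}
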